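\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\def\Res{{\rm Res}}
\def\disc{{\rm disc}}
\def\sqrf{{\rm sqrf}}
\def\Bp{{\tt Bp}}
\def\Hp{{\tt Hp}}
\def\RR{{\mathbb R}}
\def\QQ{{\mathbb Q}}
\def\PP{{\mathbb P}}
\def\cU{{\mathcal U}}
\def\cG{{\mathcal G}}
\def\cP{{\mathcal P}}
\newcommand{\va}{\bm{\alpha}}
\newcommand{\vb}{\bm{\beta}}

\begin{document}
\title{Random Polynomials of Degree at Least Four:\\ Doubly Exponential CAD and Singly Exponential GCD Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cylindrical algebraic decomposition (CAD) is shown to be doubly exponential on typical inputs. Fix $d\ge4$ and let $f$ be a dense polynomial of degree $d$ in $n$ variables, with independent coefficients uniform in $[-1,1]$ or in $\{-H,\dots,H\}$, where $H\ge2^{n^3}$. With probability tending to one, every sign-invariant CAD for $f$, under every order of the variables, has at least $2^{2^{n-o(n)}}$ open cells. The second exponent $n$ is optimal. For the same inputs, the gcd projection operator $\Hp$ of Han, Dai and Xia keeps only the multivariate discriminants, and it produces at most $2d^{n(n+1)/2}$ sample points. We also prove Han's conjecture that $\Hp$ maps the generic form of any degree $d\ge2$ to its multivariate discriminant.
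\end{abstract}

\section{Introduction}

Cylindrical algebraic decomposition goes back to Collins \cite{Collins}. Much of the later work aims at making the decomposition smaller, by reducing the projection operator \cite{McCallum,Brown}, by keeping only the open cells \cite{Strz}, or by searching for a good projection order \cite{DSS}.

In the worst case the size remains doubly exponential. This was proved by Davenport and Heintz \cite{DH}, and Brown and Davenport \cite{BD} found inputs for which it holds under all projection orders. These inputs are specially built to encode the repeated composition of a map. They leave open whether a typical polynomial has a small CAD which a better operator or a better order would find.

Han, Dai and Xia \cite{HDX} took a different route. Their operator $\Hp$ uses all projection orders at once and retains only the common factors. The resulting \emph{reduced open CAD} still meets every connected component of $f\ne0$ (see also \cite{HDHX}). They observed savings on small random polynomials, but the known complexity bound remained doubly exponential. Han \cite{Han} later conjectured that $\Hp$ maps a generic form exactly to its multivariate discriminant. The conjecture is known for quadratic forms \cite{HDHX} and for ternary forms \cite{Han}, and in even degree the discriminant is known to be a factor \cite{Han}. The ternary case uses the factorization of the twice iterated discriminant \cite{BM}; for related work, see \cite{LM}.

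In this paper we compare the two approaches on random dense polynomials of fixed degree $d\ge4$ in $n$ variables. The coefficients are uniform either in $[-1,1]$ or in $\{-H,\dots,H\}$ with $H\ge2^{n^3}$, so the input may have polynomial bit size. Let $\gamma=(d-2)/(d-1)$. Our main result (Theorem \ref{thm:main}) says that, with probability at least $1-\exp(-cn^\gamma)$ and simultaneously for all $n!$ orders,
\[
\begin{array}{l}
\text{every CAD for $f$ has at least } 2^{2^{\,n-Cn^\gamma}}\text{ open cells, while}\\[3pt]
\text{the reduced open CAD has at most } 2d^{\,n(n+1)/2}\text{ sample points.}
\end{array}
\]
Here $c,C>0$ depend only on $d$, and $n$ is large. The lower bound concerns the decomposition itself and is independent of the algorithm. To our knowledge, it is the first doubly exponential lower bound for CAD on random inputs. The upper bound comes from a determination of the factors of $\Hp$ for generic polynomials, which also proves Han's conjecture (Theorem \ref{thm:han}).

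Singly exponential algorithms for sampling have long been available through the critical point method \cite{BPR,SS}. What is new in the upper bound is that univariate resultants and gcds, used exactly as in \cite{HDX}, already achieve a singly exponential number of sample points on typical inputs.

The paper is organized as follows. Section 2 explains the idea on an example, and Section 3 collects definitions and known results. Section 4 determines the factors of $\Hp$. Section 5 shows that $r$ hypersurfaces crossing suitably at one point force $2^{2^{r-O(\log r)}}$ open cells. Section 6 finds such a point, with $r=n-o(n)$, in the projection of a random polynomial and proves the main result. Section 7 concludes.

\section{Main idea}

\begin{example}\label{ex:1}
Let $f=(z^2-1)^2+x+yz$. Eliminating $z$ and then $y$ by Brown's operator gives, up to constants,
\[
f_z=256(x^2-y^2)+256x^3-288xy^2-27y^4,\qquad f_{zy}=x^2(x+1)(3x+4)^6 .
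\]
The line $x=y=0$ touches the smooth surface $f=0$ at the two points $z=\pm1$. Each point of contact lies on a fold of the surface. The two folds project to two branches of $f_z=0$, with tangents $x\pm y=0$. These branches cross, so every CAD with $z\succ y\succ x$ has to cut the $x$-axis at $0$.

The other order gives $f_y=z$ and $f_{yz}=1$. Hence $\gcd(f_{zy},f_{yz})=1$, and the cut disappears from the reduced open CAD.
\end{example}

\begin{rem}
The crossing in Example \ref{ex:1} depends on the direction of the first projection. For a generic polynomial, we show that a factor which occurs under two suitable orders is invariant under \emph{all} affine changes of the eliminated variables. Only discriminants survive this test.
\end{rem}

\begin{rem}
For the lower bound, we replace the bitangent line by an affine space of dimension about $n^{1/(d-1)}$, parallel to the first eliminated variables, which touches $f=0$ at $r=n-o(n)$ real points. This forces $r$ cell boundaries through one point. At each further projection, any two of them produce a new one. The difficulty is to prove that many of the new boundaries are distinct. We show that their normal directions become $\delta$-dense, for a small constant $\delta$, after $O(\log r)$ projections. From then on, each projection improves $\delta$ to $60\delta^2$.
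\end{rem}

\section{Preliminaries}

The degree $d\ge2$ is fixed. Constants $c,C,c_1,C_1,K$ and those implied by $O(\cdot)$ are positive and depend only on $d$. We write $[n]=\{1,\dots,n\}$ and $x_I=(x_i)_{i\in I}$. A \emph{generic} polynomial or form has independent indeterminates as coefficients. The squarefree part $\sqrf$ and the gcd are taken in the polynomial ring in all variables and indeterminates. Identities between projection polynomials are meant up to a nonzero constant.

\begin{defn}[\cite{Brown,HDX}]
If $h$ involves $x_i$, let $\Bp(h,x_i)=\Res(\sqrf(h),\partial\,\sqrf(h)/\partial x_i,x_i)$. Otherwise let $\Bp(h,x_i)=h$. Put $\Hp(f,\emptyset)=f$ and, for $i\in I\subseteq[n]$,
\[
\Hp(f,I,i)=\Bp\big(\Hp(f,I\setminus\{i\}),x_i\big),\qquad \Hp(f,I)=\gcd_{i\in I}\Hp(f,I,i).
\]
\end{defn}

Take the order $x_n\succ\dots\succ x_1$ and polynomials $f_j(x_1,\dots,x_j)$ with $f_n=f$. Lifting extends a sample point $\va\in\RR^{j-1}$ by one point from each open interval cut out by the real roots of $f_j(\va,x_j)$. The \emph{open CAD} uses $f_{j-1}=\Bp(f_j,x_j)$. The \emph{reduced open CAD} uses $f_j=\Hp(f,\{j+1,\dots,n\})$, with the points chosen off the zeros of some auxiliary polynomials. It meets every connected component of $f\neq0$ \cite{HDX,HDHX}.

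Our lower bound uses only the following structure.

\begin{defn}[Cylindrical system]
A \emph{cylindrical system} for $f\ne0$ is a sequence of closed nowhere dense sets $Z_j\subset\RR^j$, $0\le j\le n$, such that
\begin{enumerate}
\item[(1)] $Z_n$ contains the real zeros of $f$, and $Z_{j-1}\times\RR\subseteq Z_j$;
\item[(2)] over each connected component of $\RR^{j-1}\setminus Z_{j-1}$, the set $Z_j$ is a finite union of disjoint graphs of continuous functions.
\end{enumerate}
The components of $\RR^j\setminus Z_j$ are the \emph{open cells of level $j$}. Those of level $n$ are simply the \emph{open cells}.
\end{defn}

Every CAD on whose cells $f$ has constant sign gives a cylindrical system with the same open cells: let $Z_j$ be the union of the cells of $\RR^j$ of dimension less than $j$. The open CAD also gives one, with $Z_j$ the zero set of $f_1\cdots f_j$. The number of open cells of level $j$ is nondecreasing in $j$.

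\begin{defn}[Random polynomial]\label{def:random}
A \emph{random polynomial} is $f=\sum_{|\mu|\le d}c_\mu x^\mu$ in $n$ variables with independent coefficients. In the \emph{real model} they are uniform in $[-1,1]$. In the \emph{integer model} they are uniform in $\{-H,\dots,H\}$ for some integer $H\ge2^{n^3}$.
\end{defn}

We recall three facts about the discriminant $\disc$ of forms of degree $d$ in $l$ variables \cite{GKZ}.
\begin{enumerate}
\item[(D1)] It is absolutely irreducible of degree $l(d-1)^{l-1}$ and vanishes exactly on the singular forms. A linear substitution $M$ multiplies it by $(\det M)^{d(d-1)^{l-1}}$. For $l=1$ it is the only coefficient.
\item[(D2)] If $l\ge 2$, a form $g$ is singular at a projective point, and a form $h$ vanishes there, then the derivative of $\disc$ at $g$ in the direction $h$ is zero. (For general singular $g$ this is biduality, and the other cases follow by continuity.)
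\item[(D3)] For $m\ge2$, the dual of a smooth hypersurface of degree $d$ in $\PP^m$ is a hypersurface of degree $d(d-1)^{m-1}$.
\end{enumerate}

\begin{defn}
Regard $f$ as a polynomial of degree $d$ in $x_I$. Let $\Delta_I(f)$ be the discriminant of its homogenization, a form in $|I|+1$ variables. Let $\Gamma_I(f)$ be the discriminant of its part of degree $d$ in $x_I$, a form in $|I|$ variables. In particular $\Delta_\emptyset(f)=f$, and we put $\Gamma_\emptyset(f)=1$.
\end{defn}

The polynomial $\Gamma_I(f)$ involves no $x_j$. The coefficient of $x_I^\mu$ in $f$ has degree at most $d-|\mu|$ in the remaining variables. So (D1), applied to a scaling of the homogenizing variable, gives the following.
\begin{enumerate}
\item[(D4)] $\Delta_I(f)$ has degree at most $D=d(d-1)^{|I|}$ in $x$. For $j\notin I$, its coefficient of $x_j^D$ is $\Gamma_{I\cup\{j\}}(f)$.
\end{enumerate}

Section 6 uses three more known results.

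\begin{lem}[\cite{Gottlieb}]\label{lem:gott}
If $m$ is even and $q\le m/2$, the inclusion matrix between the $q$-subsets and the $(m/2)$-subsets of $[m]$ has rank $\binom mq$ over $\RR$.
\end{lem}

\begin{lem}[{\cite[Corollary 2.4]{RV}}]\label{lem:rv}
If $\zeta$ has independent coordinates uniform in $[-1,1]$ and $M\ne0$ is a matrix, then
$\Pr\big(|M\zeta|<\frac14\|M\|_{\rm HS}\big)\le2\exp\big(-c\|M\|_{\rm HS}^2/\|M\|^2\big)$.
Here $\|\cdot\|_{\rm HS}$ and $\|\cdot\|$ are the Hilbert--Schmidt and operator norms.
\end{lem}

\begin{lem}[{\cite[Chapter 7]{BPR}}]\label{lem:bpr}
A subset of $\RR^N$ defined by a Boolean combination of sign conditions on $s$ polynomials of degree at most $D$ has at most $(2sD)^{O(N)}$ connected components.
\end{lem}

\section{Projection operator Hp}

\begin{prop}[two orders suffice]\label{prop:generic}
Let $F$ be the generic polynomial of degree $d\ge2$ in $n$ variables, and let $I\subseteq[n]$. Write $\Delta_I=\Delta_I(F)$ and $\Gamma_I=\Gamma_I(F)$. Then
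\[\sqrf(\Hp(F,I))=\Delta_I\Gamma_I.\]
Moreover, for distinct $i,j\in I$, the only common irreducible factors of $\Hp(F,I,i)$ and $\Hp(F,I,j)$ are $\Delta_I$ and $\Gamma_I$.
\end{prop}

\begin{proof}
We use induction on $m=|I|$. The case $m=0$ is trivial. The case $m=1$ is the identity $\Res(F,\partial F/\partial x_i,x_i)=\pm\Gamma_I\Delta_I$. Let $m\ge2$.

The coefficient of $x_I^\mu$ in $F$ is a polynomial in the other variables whose constant term is an indeterminate occurring nowhere else. After an automorphism of the polynomial ring, these coefficients are themselves indeterminates. Unused indeterminates do not affect $\Hp$. We may therefore assume $I=[n]$, so that $m=n$.

Put $B_i=\Hp(F,I,i)$, $I'=I\setminus\{i\}$ and $D=d(d-1)^{m-1}$. By induction and (D4), $B_i$ is $\Gamma_{I'}^{2D-1}\Gamma_I$ times the discriminant of $\Delta_{I'}$ with respect to $x_i$. Consider a complex polynomial $f$, with part $g$ of degree $d$, and let $X\subset\PP^m$ be defined by its homogenization with a variable $x_0$. Then $B_i(f)\ne0$ if and only if
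\begin{enumerate}
\item[(a)] the form $g$ and its restriction to $x_i=0$ are nonsingular, and
\item[(b)] the section $X\cap\{x_i=tx_0\}$ is singular for exactly $D$ values $t\in\mathbb C$.
\end{enumerate}

Clearly $\Gamma_I$ divides $B_i$. Suppose $\Delta_I(f)=0$ and $\Gamma_I(f)\ne0$. Then $X$ has an affine singular point $\va$. The section by $x_i=\alpha_i$ is singular at $\va$, and $\partial f/\partial x_i$ vanishes there. By (D2), $\alpha_i$ is a multiple root of $\Delta_{I'}(f)$, so $B_i(f)=0$. Hence $\Delta_I$ also divides $B_i$.

Let $G_i$ be the group of complex affine automorphisms which permute the hyperplanes $x_i={\rm const}$. It preserves conditions (a) and (b). Since $G_i$ is connected, it preserves each irreducible component of $\{B_i=0\}$. For $i\ne j$, the groups $G_i$ and $G_j$ generate the affine group, because their union contains all translations, diagonal maps and elementary transvections. So a common component $Y$ of $\{B_i=0\}$ and $\{B_j=0\}$ is invariant under the whole affine group.

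Assume that $Y$ is neither $\{\Delta_I=0\}$ nor $\{\Gamma_I=0\}$. Choose $f\in Y$ with $\Delta_I(f)\Gamma_I(f)\ne0$. Then $X$ is smooth, and the hyperplane at infinity is a point outside the dual hypersurface $X^\vee$. By (D3) and generic smoothness of the projection from that point, a general line through it meets $X^\vee$ in $D$ distinct points. In other words, for a general linear form $\ell$, exactly $D$ of the sections $X\cap\{\ell=tx_0\}$ are singular. By Bertini's theorem, $g$ is also nonsingular on $\ell=0$. A linear change of variables taking $\ell$ to $x_i$ now turns $f$ into a point of $Y$ at which $B_i\ne0$. This is a contradiction.
\end{proof}

The next theorem is Conjecture 2.12 of \cite{Han}. The passage from Proposition \ref{prop:generic} to forms follows the ternary case treated there.

\begin{thm}\label{thm:han}
For the generic form $f$ of degree $d\ge2$ in $n\ge2$ variables, $\Hp(f,[n])=\disc(f)$.
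\end{thm}

\begin{proof}
Fix $i$ and let $I=[n]\setminus\{i\}$. Over $\QQ[x_i,x_i^{-1}]$, the coefficients of $f$ as a polynomial in $x_I$ are independent indeterminates. Squarefree parts, gcds and resultants in the variables $x_I$ commute with inverting $x_i$, up to powers of $x_i$. So Proposition \ref{prop:generic} describes all irreducible factors other than $x_i$ of $\Hp(f,I')$, for every $I'\subseteq I$. For $I'=I$ they are $\disc(f)$ and $\Gamma_I(f)$, since $\Delta_I(f)$ is $\disc(f)$ times a power of $x_i$.

For $j\in I$, the polynomial $\sqrf(\Hp(f,I\setminus\{j\}))$ is a form in $x_i,x_j$. Its degree in $x_j$ is $d(d-1)^{n-2}\ge2$. This form and its $x_j$-derivative both vanish at $x_i=x_j=0$, so $x_i$ divides their resultant. Therefore
\[
\sqrf(\Hp(f,I))=x_i\,\disc(f)\,\Gamma_I(f),\qquad \Hp(f,[n],i)=\disc(f)\,\Gamma_I(f).
\]
The irreducible polynomial $\Gamma_I(f)$ involves the coefficient of $x_j^d$ exactly when $j\ne i$. Hence these polynomials are distinct for distinct $i$, and the gcd over $i$ is $\disc(f)$.
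\end{proof}

\begin{prop}[specialization]\label{prop:special}
Let $f$ be a random polynomial of degree $d\ge2$. With probability at least $1-2^{O(n)}/H$ in the integer model, and with probability one in the real model, the following holds. For every $I\subsetneq[n]$ we have $\sqrf(\Hp(f,I))=\Delta_I(f)$, and this polynomial has degree $d(d-1)^{|I|}$ and a constant leading coefficient in each remaining variable.
\end{prop}

\begin{proof}
Let $g,h$ be coprime polynomials of total degree at most $D$ in $x$ and the generic coefficients. For each $j$, the ideal $(g,h)$ contains a nonzero element of degree at most $D^2$ which is free of $x_j$, namely a resultant or one of $g,h$. If none of these $n$ elements specializes to zero, then $g$ and $h$ remain coprime after specialization. By the Schwartz--Zippel lemma, this fails with probability at most $nD^2/H$ in the integer model. It fails with probability zero in the real model.

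We apply this to two kinds of pairs. For each $I\ne[n]$, take $\Delta_I$ and $\partial\Delta_I/\partial x_j$ for one $j\notin I$. For each $I$ with $|I|\ge2$, take two of the polynomials $\Hp(F,I,i)$ and remove all factors $\Delta_I$ and $\Gamma_I$ from them. The latter pair is coprime by Proposition \ref{prop:generic}. We also require $\Gamma_I(f)\ne0$ for all $I$. These are $O(2^n)$ conditions of degree $2^{O(n)}$, so they all hold with the stated probability.

In that case each $\Delta_I(f)$ is squarefree, and (D4) gives its degree and leading coefficients. By induction on $|I|$, the polynomial $\Hp(f,I,i)$ is the specialization of $\Hp(F,I,i)$. These polynomials are divisible by $\Delta_I(f)$, and each of their common irreducible factors divides $\Delta_I(f)$.
\end{proof}

\section{Iterated crossings}

Fix a cylindrical system $(Z_j)$. At level $j$ we call the last coordinate \emph{vertical}, and $z'$ denotes the projection of $z\in\RR^j$ to $\RR^{j-1}$. A covector with zero vertical component is identified with a covector on $\RR^{j-1}$.

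\begin{defn}[Wall]
A \emph{wall} at $z\in\RR^j$ is a real analytic germ $\varphi$ with $\varphi(z)=0$ and $d\varphi(z)\ne0$, whose zeros near $z$ lie in $Z_j$. Its \emph{normal} is $d\varphi(z)$.
\end{defn}

\begin{lem}\label{lem:wall}
Let $\varphi$ be a wall at $z\in\RR^j$ with normal $a$.
\begin{enumerate}
\item[(1)] {\rm(fold)} Suppose $a_j=0$ and $\partial_j^2\varphi(z)\ne0$. Let $x_j=\theta$ solve $\partial_j\varphi=0$ near $z$. Then $\varphi(\cdot,\theta(\cdot))$ is a wall at $z'$ with normal $a$.
\item[(2)] {\rm(crossing)} If $\psi$ is a wall at $z$ with normal $b$ and $a_jb-b_ja\ne0$, then there is a wall at $z'$ with normal $a_jb-b_ja$.
\end{enumerate}
\end{lem}

\begin{proof}
If $w'\notin Z_{j-1}$, then $w$ has a neighborhood in which each vertical line meets $Z_j$ at most once. We use this in both parts.

(1) The function $\chi=\varphi(\cdot,\theta(\cdot))$ has differential $a$ at $z'$. Let $w'$ be a zero of $\chi$ near $z'$, and let $w=(w',\theta(w'))$. Arbitrarily close to $w'$ there are points where $\chi$ and $\partial_j^2\varphi(z)$ have opposite signs. Over such points $\varphi$ has two distinct zeros, both tending to $w$. Hence $w'\in Z_{j-1}$.

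(2) By symmetry we may assume $a_j\ne0$. Write $\varphi=0$ as a graph $x_j=\theta$. The function $\chi=a_j\psi(\cdot,\theta(\cdot))$ has differential $a_jb-b_ja$ at $z'$. Let $w'$ be a zero of $\chi$ near $z'$. The two walls are transversal at $w=(w',\theta(w'))$, so $\psi$ has zeros arbitrarily close to $w$ and off the graph. The vertical line through such a zero meets $Z_j$ twice near $w$. Hence $w'\in Z_{j-1}$.
\end{proof}

Part (2) leads to a problem in linear algebra.

\begin{defn}[Covered subspace]
A \emph{cone} is a subset of $\RR^r$ closed under multiplication by all real numbers. For a cone $P$ and a linear form $v$, define the cone
\[P^v=\{v(a)b-v(b)a:\ a,b\in P\}\subseteq\ker v.\]
A subspace $E$ is \emph{$\delta$-covered} by $P$ if, for some Euclidean norm on $E$, every $w\in E$ is within distance $\delta|w|$ of a point of $P\cap E$.
\end{defn}

Projectively, $P^v$ is cut out on a hyperplane by the secants of $P$. For generic $v$ this is the Dilworth truncation \cite{Lovasz}. Density and doubly exponential growth are known for a related process, the iterated intersection of lines in a fixed plane \cite{IR,CW}. Here the dimension drops at every step, and we need estimates which are uniform in $v$. This is why the norm is allowed to depend on $E$.

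\begin{lem}\label{lem:cover}
Let $E,E_1,E_2$ be $\delta$-covered by $P$, where $0<\delta\le1/16$. Suppose that $v$ vanishes identically on none of them. Then $P^v$ has the following properties.
\begin{enumerate}
\item[(1)] {\rm(projection)} If $b\in P$ and $v(b)\ne0$, it $\delta$-covers $(E+\RR b)\cap\ker v$.
\item[(2)] {\rm(cut)} It $60\delta^2$-covers $E\cap\ker v$.
\item[(3)] {\rm(join)} It $10\sqrt\delta$-covers $(E_1+E_2)\cap\ker v$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The map $w\mapsto w-v(w)b/v(b)$ sends $E$ onto the given space and $P$ into $P^v$. Use the quotient norm.

(2) Scale the norm so that $v=\langle\cdot,\nu\rangle$ on $E$ with $|\nu|=1$. Let $u\in E\cap\ker v$ be a unit vector. Choose $a\in P\cap E$ within $2\delta$ of $u+3\delta\nu$. Then $w=a-u$ satisfies $|w|\le5\delta$ and $v(w)=v(a)\ge\delta$. Next choose $b=w+\rho\in P\cap E$ with $|\rho|\le5\delta^2$. Then $v(b)\ge\delta/2$ and $|b|\le11\delta/2$. The vector $a-v(a)b/v(b)$ lies in $P^v\cap E$, and
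\[
\Big|a-\frac{v(a)}{v(b)}\,b-u\Big|=\Big|-\rho+\frac{v(\rho)}{v(b)}\,b\Big|\le12|\rho|\le60\delta^2 .
\]

(3) Scale the two norms so that $v=\langle\cdot,\nu_i\rangle$ on $E_i$ with $|\nu_i|=1$. In the orthogonal direct sum $E_1\oplus E_2$, let $\tilde E$ be the subspace $v(u_1)=v(u_2)$. The map $(u_1,u_2)\mapsto u_1-u_2$ sends $\tilde E$ onto $(E_1+E_2)\cap\ker v$, which we give the quotient norm.

A unit vector of the quotient lifts to a unit vector $(u_1,u_2)\in\tilde E$. Changing its sign if necessary, assume $v(u_i)\ge0$. Put $\eta=\sqrt\delta\le1/4$ and $\tau=v(u_i)+\eta$. Choose $a_i\in P\cap E_i$ within $2\eta^2$ of $u_i+\eta\nu_i$. Then
\[v(a_i)\ge\eta/2,\qquad |a_i|\le11/8,\qquad |\tau/v(a_i)-1|\le4\eta.\]
So $a_i'=\tau a_i/v(a_i)$ satisfies $|a_i'-u_i|\le\frac{11}2\eta+\frac12\eta+\eta=7\eta$. Since $v(a_1')=v(a_2')=\tau\ne0$, we have $(a_1',a_2')\in\tilde E$ and $a_1'-a_2'\in P^v$. The distance from $a_1'-a_2'$ to $u_1-u_2$ is at most $7\sqrt2\,\eta<10\eta$.
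\end{proof}

Let $A$ be a matrix with $r$ columns, and regard its rows as linear forms $v_1,v_2,\dots$ on $\RR^r$. Define
\[
P_0=\RR e_1\cup\dots\cup\RR e_r,\qquad P_t=(P_{t-1})^{v_t},\qquad W_t=\ker v_1\cap\dots\cap\ker v_t ,
\]
with $W_0=\RR^r$. Then $P_t\subseteq W_t$. Put $\delta_0=10^{-10}$. The next lemma provides a first covered subspace.

\begin{lem}\label{lem:seed}
There are an absolute constant $t_0$ and an open semi-algebraic set $\cU$ of $t_0\times s_0$ matrices, where $s_0=t_0+4$, with the following properties.
\begin{enumerate}
\item[(1)] For $A\in\cU$, the space $W_{t_0}$ has dimension four and is $\delta_0$-covered by $P_{t_0}$.
\item[(2)] $\cU$ is invariant under left multiplication by invertible lower triangular matrices.
\item[(3)] $\cU$ contains a matrix whose first row is $(1,\dots,1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose nonzero $q_1,\dots,q_{t_0}\in\RR^4$ whose lines $(\delta_0/2)$-cover $\RR^4$, such that each $q_t$ lies in the plane spanned by two independent vectors $a_t,b_t\in\{e_1,\dots,e_4,q_1,\dots,q_{t-1}\}$. To obtain such a list, take a fine net of vectors with nonzero coordinates and build each of them one coordinate at a time. Let $\lambda_t$ be a linear form on $\RR^4$ which vanishes at $q_t$ but not on that whole plane.

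On $\RR^{s_0}=\RR^4\oplus\RR^{t_0}$ put $v_t(w,z)=\lambda_t(w)+z_t$. For $w\in\RR^4$ let $\iota_t(w)=w-\sum_{i\le t}\lambda_i(w)e_{4+i}$. We claim that $P_t$ contains $e_{4+i}$ for $i>t$ and the images under $\iota_t$ of $e_1,\dots,e_4,q_1,\dots,q_t$.

Assume this for $t-1$, and note that $v_t(\iota_{t-1}(w))=\lambda_t(w)$. Combining with $e_{4+t}$ sends $\iota_{t-1}(w)$ to $\iota_t(w)$ and fixes $e_{4+i}$ for $i>t$. Combining $\iota_{t-1}(a_t)$ with $\iota_{t-1}(b_t)$ gives a nonzero multiple of $\iota_{t-1}(q_t)=\iota_t(q_t)$. This proves the claim.

For all matrices in a small open box around this one, $W_{t_0}$ projects isomorphically to $\RR^4$. The same sequence of operations gives vectors of $P_{t_0}$ whose projections are close to the $q_t$. So (1) holds on the box, for the norm pulled back from $\RR^4$.

Lower triangular row operations change $v_t|_{W_{t-1}}$ only by a nonzero factor, so they do not change $P_t$ or $W_t$. Scaling the columns is a linear automorphism which preserves $P_0$. Let $\cU$ be the orbit of the box under these two kinds of invertible operations. Then (1) and (2) hold. For (3), scale the columns of a matrix in the box whose first row has no zero entry.
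\end{proof}

\begin{defn}[Admissible matrix]
An $r\times r$ matrix with $r\ge s_0+4$ is \emph{admissible} if its upper left $t_0\times s_0$ block lies in $\cU$ and, for each $t\le r$, all $t\times t$ minors of its first $t$ rows are nonzero. Put
\[N(r)=2^{2^{\,r-3\lceil\log_2r\rceil-s_0}}.\]
\end{defn}

\begin{prop}[growth]\label{prop:growth}
For an admissible $r\times r$ matrix, $P_{r-2}$ contains at least $N(r)$ distinct lines.
\end{prop}

\begin{proof}
For $S\subseteq[r]$ with $|S|\ge t$, let $E(S,t)=W_t\cap{\rm span}(e_a:a\in S)$. By admissibility it has dimension $|S|-t$. In particular $v_{t+1}$ does not vanish on it if $|S|>t$. A dimension count gives
\begin{equation}\label{eq:sum}
E(S',t)+E(S'',t)=E(S'\cup S'',t)\qquad\text{if }|S'\cap S''|\ge t .
\end{equation}
Below, $E(S,t)$ is always to be covered by $P_t$. Let $S_0=[s_0]$.

First, $E(S,t)\subseteq P_t$ whenever $|S|=t+1$. This is clear for $t=0$. For $t\ge1$, take distinct $a,b\in S$. By induction the lines $E(S\setminus\{a\},t-1)$ and $E(S\setminus\{b\},t-1)$ lie in $P_{t-1}$. They are distinct and $v_t$ vanishes on neither, so they produce a nonzero vector of $P_t\cap E(S,t)$.

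Next, suppose that $E(S,t)$ is $\delta_0$-covered, $|S|>t$ and $a\notin S$. Choose $T\subset S$ of size $t$, and project from the line $E(T\cup\{a\},t)\subseteq P_t$. By Lemma \ref{lem:cover}(1) and \eqref{eq:sum}, $E(S\cup\{a\},t+1)$ is $\delta_0$-covered. Lemma \ref{lem:seed} shows that $E(S_0,t_0)$ is $\delta_0$-covered. Four such projections therefore prove the case $i=0$ of the following statement, in which $\tau_i=s_0+3i$ and $j_i=3+2^i$.
\begin{quote}
$({\rm C}_i)$\quad If $S\supseteq S_0$ and $|S|=\min(r,\tau_i+j_i)$, then $E(S,\tau_i)$ is $\delta_0$-covered.
\end{quote}

Assume $({\rm C}_i)$ and $\tau_i+j_i<r$. A set $S$ in $({\rm C}_{i+1})$ satisfies $\tau_i+j_i<|S|\le\tau_i+2j_i$. So $S=S'\cup S''$, where $S'$ and $S''$ contain $S_0$, have size $\tau_i+j_i$, and share at least $\tau_i$ elements. By \eqref{eq:sum} and one join, $E(S,\tau_i+1)$ is $10^{-4}$-covered. Two cuts improve this to $6\cdot10^{-7}$ and then to $2.16\cdot10^{-11}<\delta_0$. This proves $({\rm C}_{i+1})$.

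Let $i$ be the first index with $\tau_i+j_i\ge r$. Then $i\le\lceil\log_2r\rceil$. Also $\tau_i\le r-2$: for $i=0$ we have $r\ge s_0+4$, and otherwise $r>\tau_{i-1}+4$. By $({\rm C}_i)$, the whole space $W_{\tau_i}$ is $\delta_0$-covered. Each further cut squares the quantity $60\delta$. Hence the plane $W_{r-2}$ is $\delta$-covered with
\[\delta\le(60\delta_0)^{2^{r-2-\tau_i}}\le2^{-2^{r-\tau_i}}\le1/N(r).\]
A line accounts for an angle of at most $2\arcsin\delta\le\pi\delta$, out of a total of $\pi$. So there are at least $1/\delta$ lines.
\end{proof}

\section{Random polynomials}

Fix a projection order and integers $m\ge1$ and $s_0+4\le r\le k=n-m$. Rename the variables so that they are eliminated in the order $y_1,\dots,y_m,u_1,\dots,u_k$, and write $f=f(u,y)$. A \emph{node} of a polynomial is a real point where it vanishes together with its gradient and has a nonsingular Hessian.

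\begin{defn}[Certificate]
A \emph{certificate} for $f$ under this order consists of $\va\in\RR^k$ and $\vb_1,\dots,\vb_r\in\RR^m$ such that
\begin{enumerate}
\item[(1)] each $\vb_a$ is a node of $f(\va,\cdot)$ at which all leading principal minors of the Hessian are nonzero;
\item[(2)] the matrix $A=\big(\frac{\partial f}{\partial u_t}(\va,\vb_a)\big)_{1\le t,a\le r}$ is admissible.
\end{enumerate}
\end{defn}

\begin{prop}[certificates force cells]\label{prop:cert}
If $f$ has a certificate, then every cylindrical system for $f$ under this order has at least $N(r)$ open cells.
\end{prop}

\begin{proof}
The polynomial $f$ is a wall at $(\va,\vb_a)$. Apply Lemma \ref{lem:wall}(1) to $y_1,\dots,y_m$ in turn. Each step replaces the Hessian in $y$ by a Schur complement, so the required second derivatives are ratios of leading principal minors and are nonzero. We obtain a wall at $\va\in\RR^k$ with normal $d_uf(\va,\vb_a)$.

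Let $\Lambda$ be the linear map sending $e_a$ to this normal. For $t\le r$, the $u_t$-component of $\Lambda(w)$ is $v_t(w)$. In particular $\Lambda$ is injective. By Lemma \ref{lem:wall}(2) and induction, for every nonzero $w\in P_t$ the covector $\Lambda(w)$ is the normal of a wall at the projection of $\va$ to $\RR^{k-t}$.

Take $t=r-2$. Proposition \ref{prop:growth} gives $N\ge N(r)$ walls at one point, with pairwise nonproportional normals. The form $v_{r-1}$ does not vanish on the plane $W_{r-2}$, so at most one of these normals has zero vertical component. The other walls are graphs of analytic functions with distinct gradients. These functions take distinct values on a dense open subset of a neighborhood, and hence at some point of an open cell of the level below. Over that cell there are at least $N-1$ graphs, and so at least $N$ open cells.
\end{proof}

It remains to show that certificates usually exist. We need real solutions of an underdetermined random system. The proof is a standard perturbation argument; Gaussian systems are studied in much more detail in \cite{MS}.

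\begin{lem}\label{lem:zero}
There is $K\ge1$, depending only on $d$, with the following property. Let $V\subseteq\RR^N$ be a subspace of dimension $s\ge Kp$. Let $F_1,\dots,F_p$ be forms on $\RR^N$ of degrees between $2$ and $d$, with independent coefficients uniform in $[-1,1]$. Then they have a common zero in $V\setminus\{0\}$ with probability at least $1-4e^{-p}$.
\end{lem}

\begin{proof}
Let $F=(F_1,\dots,F_p):V\to\RR^p$, let $\zeta$ be the vector of all coefficients, and fix a unit vector $w_0\in V$. The constants below do not depend on $K$.

Let $T_i$ be the symmetric multilinear form of $F_i$. For each $q$, consider the multilinear form $\sum_{\deg F_i=q}\lambda_iT_i(w_1,\dots,w_q)$ on $\RR^p\times V^q$. At unit vectors, it is a linear function of $\zeta$ with weight vector of norm at most one. Indeed, the weights of the monomials of $F_i$ are $\lambda_i$ times averages over disjoint sets of entries of $w_1\otimes\dots\otimes w_q$. By Hoeffding's inequality, its absolute value exceeds $t$ with probability at most $2e^{-t^2/2}$.

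The norm of this multilinear form is at most twice its maximum on a product of nets of mesh $1/(2d+2)$ in the unit spheres. Such a product has $e^{O(s)}$ points. We also apply the argument to $\lambda\cdot F(w_0)$, with a net for $\lambda$ only. With probability at least $1-2e^{-p}$ we get
\begin{equation}\label{eq:upper}
|F(w_0)|\le C_1\sqrt p,\qquad \|DF(w)\|,\ \|D^2F(w)\|\le C_1\sqrt s\quad(w\in V,\ |w|\le2).
\end{equation}

For a fixed unit vector $\lambda$, write $DF(w_0)^{\sf T}\lambda=M_\lambda\zeta\in V$. Differentiating the identity $\sum_{|\mu|=q}\binom q\mu x^\mu\tilde x^\mu=\langle x,\tilde x\rangle^q$ gives, for each unit vector $w\in V$,
\[\sum_{|\mu|=q}\binom q\mu\big((\partial_wx^\mu)(w_0)\big)^2=q+q(q-1)\langle w_0,w\rangle^2 .\]
The multinomial coefficients lie between $1$ and $d!$, so $1/d!\le|M_\lambda^{\sf T}w|^2\le d^2$. Thus $\|M_\lambda\|\le d$ and $\|M_\lambda\|_{\rm HS}^2\ge s/d!$. By Lemma \ref{lem:rv}, $|M_\lambda\zeta|\ge2c_1\sqrt s$ except with probability $2e^{-cs}$.

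A net of mesh $c_1/C_1$ for $\lambda$ has $e^{O(p)}$ points. If $K$ is large, the last inequality holds on the whole net except with probability $2e^{-p}$. Together with \eqref{eq:upper}, this gives $|DF(w_0)^{\sf T}\lambda|\ge c_1\sqrt s$ for all unit $\lambda$. So $DF(w_0)$ has a right inverse $R$ with $\|R\|\le1/(c_1\sqrt s)$.

Let $z\in\RR^p$ with $|z|\le2C_1\sqrt p$. For large $K$ we have $|Rz|\le(2C_1/c_1)\sqrt{p/s}\le1/2$ and, by Taylor's formula,
\[|z-F(w_0+Rz)|\le C_1\sqrt p+C_1\sqrt s\,|Rz|^2\le2C_1\sqrt p .\]
By Brouwer's theorem, the map $z\mapsto z-F(w_0+Rz)$ has a fixed point in this ball. The corresponding vector $w_0+Rz$ is a nonzero zero of $F$.
\end{proof}

From now on $d\ge4$, $\gamma=(d-2)/(d-1)$ and $n$ is large. Let
\[L=\binom{m+d-2}{d-1},\qquad p=\binom{m+d-2}{d-2},\qquad r=\binom m{d-1},\]
where $m$ is the largest even integer for which $m+L+Kp\le n$. Thus $L$ and $p$ count the monomials in $y$ of degree exactly $d-1$ and at most $d-2$, respectively. Both $n$ and $r$ are $m^{d-1}/(d-1)!+O(m^{d-2})$. Hence
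\begin{equation}\label{eq:param}
m=\Theta(n^{1/(d-1)}),\qquad p=\Theta(n^\gamma),\qquad n-O(n^\gamma)\le r\le k .
\end{equation}
Let $\cP$ be the space of real polynomials in $y$ of degree at most $d-1$. We can write
\[f(u,y)=g(y)+J(u)(y),\]
where $g$ is a form of degree $d$ and $J:\RR^k\to\cP$ is a polynomial map. A zero of $J$ is \emph{regular} if $DJ$ is surjective there.

\begin{lem}\label{lem:regular}
In the real model, $J$ has a regular zero with probability at least $1-4e^{-p}$.
\end{lem}

\begin{proof}
Homogenize the coordinates of $J$. We obtain $L$ linear forms and $p$ forms of degrees between $2$ and $d$ on $\RR^{k+1}$, with independent uniform coefficients. Condition on the linear forms. Their kernel has dimension at least $k+1-L\ge Kp$. By Lemma \ref{lem:zero}, all the forms have a common real projective zero with the stated probability.

By Bertini's theorem, almost surely their differentials are independent at every common projective zero, and the zero set is transversal to the hyperplane at infinity. A real zero can then be moved off infinity by the implicit function theorem. It becomes a regular zero of $J$.
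\end{proof}

\begin{prop}[existence of certificates]\label{prop:exist}
Outside a set of Lebesgue measure zero, every $f$ for which $J$ has a regular zero has a certificate.
\end{prop}

\begin{proof}
The exceptional set is semi-algebraic, so it suffices to show that it has empty interior. Let $\va_0$ be a regular zero of $J$. We find a certificate after linear changes of $u$ and of $y$ which are arbitrarily close to the identity.

\emph{Step 1: normalization.} Let $h_t=(\partial J/\partial u_t)(\va_0)\in\cP$. These polynomials span $\cP$. After a small generic change of $u$, we have $h_1(0)\ne0$, and the parts of degree at most one of $h_1,\dots,h_{t_0}$ are linearly independent. For $2\le t\le t_0$, let $\ell_t$ be the linear part of $h_t-\frac{h_t(0)}{h_1(0)}h_1$. The linear forms $\ell_t$ are independent.

\emph{Step 2: a cubic with many nodes.} We use the higher-dimensional analogue of Segre's cubic (cf.\ \cite{Goryunov}),
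\[\Phi(y)=1+\sum_{i=1}^my_i^3-\Big(1+\sum_{i=1}^my_i\Big)^3 .\]
Let $\Sigma=\{y\in\{\pm1\}^m:\sum y_i=0\}$. At each point of $\Sigma$, the cubic and its gradient vanish. The Hessian there is $6({\rm diag}(y)-\bm 1\bm 1^{\sf T})$, with determinant $6^m(\prod y_i)(1-\sum y_i^{-1})=\pm6^m$. So all points of $\Sigma$ are nodes.

Apply Lemma \ref{lem:gott} to the polynomials $\prod_{i\in I}(1+y_i)/2$ with $|I|=d-1$. It shows that the evaluations at the points of $\Sigma$ span a space of dimension at least $r$ in the dual of $\cP$. The affine span of $\Sigma$ has dimension $m-1$. Hence we can choose $s_0$ affinely independent nodes and extend them to nodes $z_1,\dots,z_r$ whose evaluations on $\cP$ are linearly independent.

Take $A^*\in\cU$ with first row $(1,\dots,1)$. Since $m\ge t_0+s_0$, there are $s_0$ affinely independent points of $\RR^m$ at which the forms $\ell_t$ take any prescribed values. We compose $\Phi$ with an affine automorphism, which preserves nodes and the independence of evaluations, so that
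\[\ell_t(z_a)=A^*_{t,a}\qquad(2\le t\le t_0,\ 1\le a\le s_0).\]

\emph{Step 3: placing the nodes in a fiber.} For $(\eta,h)\in\RR\times\cP$ near $(0,\Phi)$, the polynomial $\eta g+h$ has a nondegenerate critical point near each $z_a$. The derivative of the critical value with respect to $h$ at $(0,\Phi)$ is the evaluation at $z_a$. These $r$ derivatives are independent. By the implicit function theorem, there are $\Phi_\eta\in\cP$ tending to $\Phi$ as $\eta\to0$, such that $\eta g+\Phi_\eta$ has nodes $z_a(\eta)\to z_a$.

Fix $\eta>0$ so small that the evaluations at the $z_a(\eta)$ are still independent, and that the $t_0\times s_0$ matrix $A^\eta$ with first row $(1,\dots,1)$ and other entries $\ell_t(z_a(\eta))$ lies in $\cU$.

As $\varepsilon\to0^+$, the polynomial $\varepsilon^d\eta^{-1}\Phi_\eta(y/\varepsilon)$ tends to $0$ in $\cP$. Since $J$ is a submersion at $\va_0$, this polynomial equals $J(\va_\varepsilon)$ for some $\va_\varepsilon\to\va_0$. Then
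\[f(\va_\varepsilon,\varepsilon y)=\varepsilon^d\eta^{-1}(\eta g+\Phi_\eta)(y).\]
So the points $\vb_a=\varepsilon z_a(\eta)$ are nodes of $f(\va_\varepsilon,\cdot)$. The evaluations at them are independent and $DJ(\va_\varepsilon)$ is surjective. Therefore the $r$ covectors $d_uf(\va_\varepsilon,\vb_a)$ are independent.

\emph{Step 4: admissibility.} Let $h_{t,\varepsilon}=(\partial J/\partial u_t)(\va_\varepsilon)$. The upper left block of $A$ has entries $h_{t,\varepsilon}(\varepsilon z_a(\eta))$. For $t\ge2$, subtract $h_{t,\varepsilon}(0)/h_{1,\varepsilon}(0)$ times the first row from row $t$, and divide the result by $\varepsilon$. Then divide the first row by $h_{1,\varepsilon}(0)$. The new matrix tends to $A^\eta$ as $\varepsilon\to0$. By openness and Lemma \ref{lem:seed}(2), the block lies in $\cU$ for small $\varepsilon$. Fix such an $\varepsilon$.

Finally, make small generic linear changes of $u$ and of $y$, and transport the points accordingly. The block stays in $\cU$. Since the covectors are independent, all $t\times t$ minors of the first $t$ rows of $A$ become nonzero. Since the Hessians are nonsingular, so do their leading principal minors. This gives a certificate.
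\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Fix $d\ge4$ and let $\gamma=(d-2)/(d-1)$. There are $c,C>0$ such that the following holds for all sufficiently large $n$. Let $f$ be a random polynomial of degree $d$ in $n$ variables, in either model of Definition \ref{def:random}. With probability at least $1-\exp(-cn^\gamma)$, both statements below hold under all $n!$ projection orders.
\begin{enumerate}
\item[(1)] Every cylindrical system for $f$ has at least $2^{2^{n-Cn^\gamma}}$ open cells. This applies to every sign-invariant CAD for $f$ and to the open CAD.
\item[(2)] For every $I\subsetneq[n]$, the squarefree part of $\Hp(f,I)$ is the discriminant $\Delta_I(f)$, of degree $d(d-1)^{|I|}$. The reduced open CAD has at most $2d^{n(n+1)/2}$ sample points.
\end{enumerate}
\end{thm}

\begin{proof}
Part (2) follows from Proposition \ref{prop:special}, because the number of sample points is at most
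\[\prod_{j=0}^{n-1}\big(d(d-1)^j+1\big)\le(d+1)\prod_{j=1}^{n-1}d^{\,j+1}\le2d^{\,n(n+1)/2}.\]

For (1), let $\cG_\sigma$ be the set of polynomials having a certificate under the order $\sigma$, and let $\cG=\bigcap_\sigma\cG_\sigma$. By Proposition \ref{prop:cert} and \eqref{eq:param}, statement (1) holds for every $f\in\cG$.

Consider the real model. Whether $J$ has a regular zero depends only on the set of the first $m$ eliminated variables, and there are at most $n^m$ such sets. By Lemma \ref{lem:regular} and Proposition \ref{prop:exist},
\[\Pr(f\notin\cG)\le4n^me^{-p}\le\exp(-cn^\gamma).\]
The last inequality uses $m\log n=o(p)$, which holds because $d\ge4$.

We now pass to the integer model. The set $\cG$ is invariant under multiplying $f$ by a positive number, so we may divide the coefficients by $H$. Fix all coefficients but one. On the resulting line, $\cG_\sigma$ is the projection of a set in $1+k+rm=O(n^{4/3})$ variables, namely the free coefficient and the certificate. That set is defined by $2^{O(n)}$ polynomials of degree $O(n)$, since $\cU$ is a fixed semi-algebraic set. By Lemma \ref{lem:bpr}, $\cG_\sigma$ meets the line in at most $2^{O(n^{7/3})}$ intervals or points. A bound of the same form holds for the intersection $\cG$ of these $n!$ sets.

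The probabilities of an interval under the uniform distributions on $[-1,1]$ and on $\frac1H\{-H,\dots,H\}$ differ by at most $1/H$. We change the distribution of the coefficients one at a time. The probabilities of $\cG$ in the two models then differ by at most
\[\binom{n+d}d\,2^{O(n^{7/3})}/H\le2^{-n}.\]
Decreasing $c$ absorbs this error and the one in Proposition \ref{prop:special}.
\end{proof}

\begin{rem}
Each application of $\Bp$ at most squares the total degree. So the open CAD of any polynomial of degree $d$ has at most $\prod_{j<n}(d^{2^j}+1)<d^{2^n}$ cells, and a full CAD with $2^{2^{n+O(\log n)}}$ cells exists for fixed $d$ by taking the open CAD and refining over its lower-dimensional part, provided only open cells are counted. In particular, the second exponent $n$ in Theorem \ref{thm:main}(1) cannot be increased. For even $d$, the probability cannot be replaced by one, since polynomials without real zeros occur with positive probability and admit a CAD with a single cell.
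\end{rem}

\section{Conclusion}

For random dense polynomials of fixed degree at least four, with uniform real coefficients or uniform integer coefficients of height at least $2^{n^3}$, the doubly exponential size of CAD is forced by cylindricity itself. With high probability, no projection operator and no order of the variables can avoid it, even when only open cells are constructed. On the same inputs, the gcd over projection orders removes every factor except the multivariate discriminant, and the number of sample points becomes singly exponential.

The upper bound concerns the full operator $\Hp$ on random inputs. It is not a worst-case bound, and it does not cover the variant implemented in \cite{HDX}, which takes gcds over two variables at a time. The lower bound leaves open the case $d=3$, coefficients of bounded size, and linear changes of coordinates chosen after seeing $f$.

\medskip
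\noindent\textbf{Correction to Remark 3.} The clause about a full CAD is not proved above and is withdrawn, because refining over the lower-dimensional part may subdivide open cells. The optimality of the second exponent, stated there and in the abstract, is established for cylindrical systems and for the open CAD, by the bound $d^{2^n}$. No theorem or proof depends on the withdrawn clause.

\end{document}
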